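# Optimal Rate of Empirical Bayes Sequential Tests for a Normal Mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the empirical Bayes version of Chernoff's sequential test for the sign of a normal mean. The loss is linear, observation is in continuous time, and sampling has a constant cost after a free first unit of time. The prior is unknown and is supported on a known bounded interval. It must be learned from earlier experiments, each seen only until it was stopped. Over priors with a density bounded above and below near zero, the minimax total regret of $n$ tests is shown to be of exact order $(\ln n)^{10/3}/(\ln\ln n)^{7/3}$. If there is also an atom at zero, the order is $(\ln n)^{7/2}/(\ln\ln n)^{5/2}$. These are two members of a scale of exact rates. Over all priors whose positive and negative parts have means above a small fixed constant, the minimax total regret is $(\ln n)^{4+o(1)}$. One procedure attains all these rates, without forced exploration and without knowing $n$ or the behavior of the prior near zero.

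*AMS subject classification:* Primary 62C12; secondary 62L10, 62C20, 60G40.

*Keywords and phrases:* Empirical Bayes, sequential test, optimal stopping, regret, minimax rate.

## 1. Introduction

Let $X_t=\theta t+B_t$, where $B$ is a standard Brownian motion and $\theta$ has prior distribution $G$. We test $\theta\le0$ against $\theta>0$. The path up to time 1, summarized by $X_1\sim N(\theta,1)$, is free. Further observation costs $c>0$ per unit time. A test $\delta=(\tau,d)$, possibly randomized, consists of a stopping time $\tau\ge1$ and a decision $d\in\{0,1\}$. Its Bayes risk is
$$R(G,\delta)=E[\theta^+(1-d)+\theta^-d+c(\tau-1)].$$
Let $\delta_G$ be the Bayes test, and put $r(G,\delta)=R(G,\delta)-R(G,\delta_G)$.

Suppose the problem recurs with independent $\theta_1,\theta_2,\dots$ drawn from the same unknown $G$. An empirical Bayes procedure chooses its $i$th test $\delta_i$ from the first $i-1$ stopped paths. Each test determines the data available to later ones, so all tests must be charged. The criterion is therefore the total regret
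$$\mathcal R_n(G)=\sum_{i=1}^nE\,r(G,\delta_i).$$

The fixed-sample version of this problem, in the framework of Robbins (1956), was developed by Johns and Van Ryzin (1972), Van Houwelingen (1976) and Liang (2000). Gupta and Li (2001) proved that the optimal regret of a monotone test based on $n$ past observations has order $(\ln n)^{3/2}/n$. For estimation, sharp logarithmic rates are due to Polyanskiy and Wu (2021) and Chen and Wu (2026).

The sequential problem with a known normal prior is that of Chernoff (1961) and Breakwell and Chernoff (1964). Empirical Bayes problems with a variable sample size were studied by Laippala (1979) and Gilliland and Karunamuni (1988). Karunamuni (1988) obtained convergence of the risk for truncated sequential tests under linear loss. More recently, Adusumilli, Gu and Tao (2026) treated empirical Bayes estimation after adaptive experiments whose designs are given. Ankirchner and Thiel (2026) obtained logarithmic regret for learning one stopping threshold in a Poisson search problem.

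These works leave open the sequential form of the question answered by Gupta and Li: what is the optimal rate? Two boundary curves on an infinite time interval must now be learned, from data censored by the estimated curves. For priors on $[-M,M]$ we obtain the following answers.

| Class of priors | Minimax total regret |
|---|---|
| Density bounded above and below near 0 | $\asymp(\ln n)^{10/3}/(\ln\ln n)^{7/3}$ |
| The same, plus an atom at 0 of mass bounded below | $\asymp(\ln n)^{7/2}/(\ln\ln n)^{5/2}$ |
| $E\theta^+\ge\kappa$ and $E\theta^-\ge\kappa$, with $0<\kappa<M/4$ | $(\ln n)^{4+o(1)}$ |

Section 2 describes the Bayes test. Section 3 defines the procedure and bounds its regret by the information it collects (Lemma 3.1 and Theorem 3.1). Section 4 sharpens this bound (Theorem 4.1) and gives a matching lower bound for all procedures (Theorem 4.2). Section 5 contains the proofs.

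## 2. Preliminary

All priors are supported on $[-M,M]$. Let $\mathcal P$ be the set of those that charge both $(-\infty,0)$ and $(0,\infty)$. For $0<\kappa<M/4$, let
$$\mathcal G=\Big\{G:\int\theta^+dG\ge\kappa,\ \int\theta^-dG\ge\kappa\Big\},$$
and let $\mathcal G'$ be the same class with $\kappa/2$ in place of $\kappa$. The constant $C$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $M$, $c$ and the parameters of the class under discussion.

For a signed measure $\nu$, put $L_\nu(t,x)=\int e^{\theta x-\theta^2t/2}d\nu(\theta)$. For $G\in\mathcal P$, the posterior mean and variance given $X_t=x$ are $m_G=\partial_x\ln L_G$ and $\Psi_G=\partial_xm_G>0$. Under the marginal law $P_G$, the process $(t,X_t)$ has generator
$$\mathcal L_G=\partial_t+m_G\partial_x+\tfrac12\partial_x^2,\qquad\text{and}\qquad\mathcal L_Gm_G=0 .$$
A superscript $p=(t,x)$ on $P$ or $E$ indicates the starting point.

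Let $z_G(t)$ be the zero of $m_G(t,\cdot)$, and put $\psi_G(t)=\Psi_G(t,z_G(t))$. Thus $z_G(1)$ is the critical point of the fixed-sample Bayes test. A prior in $\mathcal G'$ has mass at least $\kappa/(4M)$ on each of $\{\theta\ge\kappa/4\}$ and $\{\theta\le-\kappa/4\}$. Hence $|z_G(1)|\lesssim1$ and $\psi_G(1)\asymp1$ on $\mathcal G'$.

Define
$$V_G(t,x)=\sup_{\tau\ge t}E_G^{t,x}[m_G(\tau,X_\tau)^+-c(\tau-t)],\qquad u_G=V_G-m_G^+,\qquad D_G=\{u_G>0\}.$$
The Bayes test $\delta_G=(\tau_G,d_G)$ stops at the first $t\ge1$ with $(t,X_t)\notin D_G$ and decides by the sign of $m_G$.

**Lemma 2.1.** *For any prior in $\mathcal P$ the following hold, with constants depending only on $M$ and $c$.*

(i) *$\psi$ is nonincreasing and $\ln\Psi$ is Lipschitz. Moreover $D=\{a(t)<x<b(t)\}$, where $a,z,b$ are Lipschitz and*
$$b-z\asymp z-a\asymp\psi,\qquad b-a=\psi/(2c)+O(\psi^2).$$

(ii) *With $\rho=\{\min(b-x,x-a)\}^+$, we have $u\asymp\rho^2$, and $|\partial_xu|\lesssim\rho$ for $x\ne z$.*

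(iii) *The weak derivatives $V_t,V_x,V_{xx}$ are bounded, and $\mathcal LV=c1_D$ a.e.*

Now use the test $\delta_H$ when the true prior is $G$. Let $S(t)=P_G(\tau_H>t)$. Let $q(t,x;s,y)$ be the transition density of $X$ killed on leaving $D_H$, and let $q(s,y)$ be the density of $X_s$ on $\{\tau_H>s\}$.

**Lemma 2.2.** *Let $G$ be any prior on $[-M,M]$, let $H\in\mathcal P$, and write $\psi=\psi_H$, $\rho=\rho_H$. Let $1\le t<s$.*

(i) $P_G^{t,x}(\tau_H>s)\lesssim\exp(-C^{-1}\int_t^s\psi^{-2})$.

(ii) *If $v=s-t\lesssim\psi(t)^2$, then*
$$q(t,x;s,y)\lesssim\min\{1,\rho(t,x)/\sqrt v\}\,v^{-1/2}e^{-(x-y)^2/(Cv)}.$$

*If $H\in\mathcal G'$, then also:*

(iii) *$q(s,y)\gtrsim S(s)\rho(s,y)/\psi(s)^2$, and for $s-t\gtrsim\psi(t)^2$,*
$$q(t,x;s,y)\asymp\frac{\rho(t,x)}{\psi(t)}\,\frac{S(s)}{S(t)}\,\frac{\rho(s,y)}{\psi(s)^2}.$$

(iv) *$\ln\{S(s)/S(t)\}=-\int_t^s\{\Lambda_H+O(1/\psi)\}+O(1)$, where $\Lambda_H=2\pi^2c^2\psi^{-2}$.*

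## 3. An empirical Bayes sequential test

Let $\Pi$ be the Dirichlet process whose base measure is the uniform probability on $[-M,M]$. Treat $\Pi$ as a working distribution for $G$, and let $\hat G_i$ be the posterior mean of $G$ after $i-1$ experiments. We propose
$$\delta_i=\delta_{\hat G_i}.\tag{3.1}$$
Since $\hat G_i$ has a uniform component, it belongs to $\mathcal P$.

By Girsanov's theorem, the Kullback–Leibler divergence between the laws under $G$ and $H$ of the path stopped at $\tau_H$ is
$$K(G,H)=\tfrac12E_G\int_0^{\tau_H}(m_G-m_H)^2(t,X_t)\,dt .$$
The next lemma bounds the regret of $\delta_H$ by a weighted form of this quantity.

**Lemma 3.1.** *Let $G\in\mathcal G$ and $H\in\mathcal G'$, and let $\ell$ be an integer larger than a suitable constant. There is a $t^*\ge1$ such that $\psi_H\asymp\psi_G$ on $[1,t^*]$,*
$$\psi_H(t^*)^{-2}+\int_1^{t^*}\psi_H^{-2}\,dt\lesssim\ell,\tag{3.2}$$
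*and*
$$r(G,\delta_H)+\psi_H(t^*)^2S(t^*)\lesssim E_G\int_1^{\tau_H\wedge t^*}(\psi_H^{-4}+\ell)(m_G-m_H)^2dt+e^{-\ell/C}.\tag{3.3}$$

**Lemma 3.2.** *Let $(T_n,N_n)$ be either $(C_1\ln n,\ \ln n)$ with $C_1$ fixed, or $(\sqrt{\ln n},\ \ln n/\ln\ln n)$. For large $n$ and every $G$, the procedure (3.1), with stopping times $\tau_i$, satisfies*
$$\sum_{i\le n}EK(G,\hat G_i)\le CN_n\ln n+2M^2\sum_{i\le n}E(\tau_i-T_n)^+ .$$

**Theorem 3.1.** *For large $n$, the procedure (3.1) satisfies $\sup_{G\in\mathcal G}\mathcal R_n(G)\lesssim(\ln n)^4$.*

**Remark 3.1.** The right side of (3.3) involves only the region that $\delta_H$ itself visits. This is why no forced exploration is needed. The proof shows that, while the error is small, using a wrong prior amounts to changing the sampling cost inside $D_H$. The monotonicity of $m_G$ in $x$ takes care of the unobserved region.

**Remark 3.2.** Hierarchical Bayes rules were used in compound estimation by Datta (1991); see also Ignatiadis and Kankanala (2026). Lemma 3.2 combines the chain-rule argument of Yang and Barron (1999) with the moment matching of Ghosal and van der Vaart (2001). The monotonicity in time behind Lemma 2.1 is taken from Ekström, Karatzas and Vaicenavicius (2019).

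## 4. Optimal Rate

The rate depends on the prior near zero. Let $\Gamma_1$ be uniform on $[-M,M]$. For $\gamma>1$, let $\Gamma_\gamma$ put mass $1/2$ at zero and spread the rest over $[-M,M]$ with density proportional to $|\theta|^{2\gamma-3}$. Fix $0<\kappa_1<1$ and define
$$\mathcal G_\gamma=\{G:\ \kappa_1\Gamma_\gamma\le G\le\kappa_1^{-1}\Gamma_\gamma\text{ as measures on }[-\kappa_1M,\kappa_1M]\}.$$
No symmetry or smoothness is assumed, and $G$ is arbitrary on the rest of $[-M,M]$. Each $\mathcal G_\gamma$ lies in $\mathcal G$ for a suitable $\kappa$. The first two rows of the table in Section 1 are $\gamma=1$ and $\gamma=3/2$. Put
$$\alpha_n(\gamma)=\ln n\left(\frac{\ln n}{\ln\ln n}\right)^{3-2/(2\gamma+1)}.$$

**Lemma 4.1.** *Uniformly over $G\in\mathcal G_\gamma$ and $t\ge1$, $\psi_G(t)\asymp t^{-\gamma}$.*

The correct power of $\ln\ln n$ comes from the fact that the late part of the boundary can be extrapolated from the early part.

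**Lemma 4.2.** *Fix $\gamma\ge1$ and $C_1\ge1$. Let $N$ be large and $T=N^{1/(2\gamma+1)}$. Let $Q(t,x)$ be a polynomial of degree at most $N$ with $Q_t+\frac12Q_{xx}=0$. Suppose that for each $t\in[T/2,T]$ there is an interval $I_t\subset[-C_1T,C_1T]$, of length at least $1/N$, with $\int_{I_t}|Q(t,x)|dx\le\varepsilon$. Then*
$$|Q|+|Q_x|\le\varepsilon e^{CNt/T}\qquad\text{for }t\ge T,\ |x|\le C_1t .$$

**Theorem 4.1.** *For every $\gamma\ge1$ and large $n$, the procedure (3.1) satisfies $\sup_{G\in\mathcal G_\gamma}\mathcal R_n(G)\lesssim\alpha_n(\gamma)$.*

For the lower bound, write $G_0=\Gamma_\gamma$ and use the subscript 0 for its quantities. In particular $S_0(t)=P_0(\tau_0>t)$. Let $\mathcal N_n$ be the set of priors $G_0+f(\theta)d\theta$ with $f$ supported on $[M/2,M]$ and $|f|\le n^{-0.4}$. This set is convex, and it lies in $\mathcal G_\gamma$ for large $n$.

For $p=(t,x)\in D_H$, define the linear functional
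$$A_p^H(\nu)=-\int e^{\theta x-\theta^2t/2}\{\theta P^p_\theta(d_H=0)+cE^p_\theta(\tau_H-t)\}\,d\nu(\theta),\tag{4.1}$$
where $P_\theta$ is the law with drift $\theta$. Under a prior $G$, the ratio $A^H_p(G)/L_G(p)$ is the advantage of continuing with $\delta_H$ over stopping at $p$ with $d=1$.

We construct a hard two-point subproblem at each of many times $s$.

**Lemma 4.3.** *There is an $\epsilon>0$ with the following property. Put*
$$N=\lfloor\epsilon\ln n/\ln\ln n\rfloor,\qquad T=N^{1/(2\gamma+1)},\qquad k=T^{2\gamma}.$$
*For large $n$ and each $s\in[T,2T]$, there is a function $f=f_s$ on $[M/2,M]$ with $\int f=0$ and $|f|\le n^{0.01}$ such that*
$$E_0\int_0^{\tau_0}\frac{L_f^2+(\partial_xL_f)^2}{L_0^2}\,dt\lesssim\frac{S_0(s)}k\tag{4.2}$$
*and*
$$|A_p^H(f)|\gtrsim L_0(p)\,y\sqrt k\tag{4.3}$$
*whenever $H\in\mathcal N_n$, $p=(t,b_H(t)-y)$, $s\le t\le s+1/k$ and $0<y\le n^{-0.1}$.*

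A procedure might try to learn faster by sampling beyond the boundary. The next lemma limits this.

**Lemma 4.4.** *For every test $\delta=(\tau,d)$ and $0<\eta\le1$, $E_0(\tau-\tau_0)^+\lesssim\eta+r(G_0,\delta)/\eta$.*

**Theorem 4.2.** *For every $\gamma\ge1$ and large $n$, every empirical Bayes procedure satisfies $\sup_{G\in\mathcal N_n}\mathcal R_n(G)\gtrsim\alpha_n(\gamma)$. Consequently, with infima over all procedures,*
$$\inf\sup_{G\in\mathcal G_\gamma}\mathcal R_n(G)\asymp\alpha_n(\gamma),\qquad\inf\sup_{G\in\mathcal G}\mathcal R_n(G)=(\ln n)^{4+o(1)} .$$

**Remark 4.1.** The rate factors as $N\cdot k^2\cdot\ln n$. There are $N$ pieces of boundary that must be learned separately. On each piece, regret is $k^2\asymp\psi^{-4}$ times information. The last factor is the harmonic sum over experiments.

**Remark 4.2.** Summing the bound of Gupta and Li (2001) gives total regret $O((\ln n)^{5/2})$ for fixed-sample tests on these classes. The sequential test is thus strictly harder to learn.

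**Remark 4.3.** Two-point subproblems in the sense of Donoho and Liu (1991), built from band-limited perturbations, are the method of Gupta and Li. Our perturbations are band-limited in time, after an exponential tilt matched to the rate at which experiments stop. Chen and Wu (2026) use polynomial approximation to compare regret with a statistical distance in the estimation problem.

**Remark 4.4.** For the full class $\mathcal G$, only the exponent 4 is determined. Nothing is claimed for unbounded priors or for observation in discrete time.

## 5. Proofs

### 5.1. Proof of Lemma 2.1

**Step 1: Monotonicity.** Differentiation gives $|\partial_x\Psi|+|\partial_t\Psi|+|\partial_tm|\lesssim\Psi\le M^2$. So $\ln\Psi$ and $z$ are Lipschitz.

The payoff of a rule based on future increments is the posterior average of $\theta P_\theta(d=1)-cE_\theta(\tau-t)$. Only rules with $cE(\tau-t)\le M$ matter. Moving $(t,x)$ by a small $(s,h)$ multiplies the posterior density by $1+O(|s|+|h|)$. Hence $V$ is Lipschitz. By the general theory (Peskir and Shiryaev, 2006), the exit time from $D$ is optimal and $V$ is a classical solution of $\mathcal LV=c$ in $D$.

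Use $y=m(t,x)$ as coordinate, and write $\sigma(t,y)=\Psi(t,x)$ and $v(t,y)=V(t,x)$. The posterior mean $Y_t$ is a martingale with volatility $\sigma(t,Y_t)$. The function $\sigma(t,y)$ is nonincreasing in $t$ (Ekström, Karatzas and Vaicenavicius, 2019, Proposition 2.5). In particular, so is $\psi$.

As in Theorem 5.1 of that paper, write $Y$ as a time change of a Brownian motion $\tilde B$. Calendar time then solves $t'(r)=\sigma(t(r),\tilde B_r)^{-2}$. A later start gives a larger $t(r)$, hence a larger $t'(r)$, so every stopping rule for $\tilde B$ costs at least as much. Therefore $v(t,y)$ is nonincreasing in $t$.

**Step 2: Shape of $D$.** Fix $t$, let $\varphi''=2\sigma(t,\cdot)^{-2}$, and let $0<c'<c$. Suppose that $v(t,\cdot)-c'\varphi$ minus a linear function has a local maximum at a continuation point $y$. Let $\zeta$ be the exit time from a small neighborhood of $(t,y)$. Step 1 and Itô's formula give
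$$v(t,y)\le Ev(t,Y_\zeta)-cE(\zeta-t)\le v(t,y)-(c-c')E(\zeta-t),$$
which is impossible. Hence $v(t,\cdot)-c\varphi$ is convex on each continuation interval.

Now $u\le\min(E^{t,x}\theta^+,E^{t,x}\theta^-)\to0$ as $|x|\to\infty$. So $u$ tends to zero at the ends of each continuation interval. If such an interval did not contain $y=0$, then $u$ would be convex and positive on it, which is impossible. There is thus at most one interval $(y_-,y_+)$, and on it the slope of $v$ lies in $[0,1]$. This gives $\int_a^b2c\,\Psi^{-1}dx\le1$. It follows in turn that $b-a\lesssim1$, that $\Psi\asymp\psi$ on $[a,b]$, and that $b-a\lesssim\psi$.

Starting from $(t,z(t))$, for $s\lesssim1$ we have $EY_{t+s}^2\asymp\psi^2s$ and $EY_{t+s}^4\lesssim\psi^4s^2$. Hence $EY^+_{t+s}\gtrsim\psi\sqrt s$. Taking $s$ to be a small multiple of $\psi^2$ gives $u(t,z)\gtrsim\psi^2$. The slope bound then gives $|y_\pm|\gtrsim\psi^2$, so $b-z\asymp z-a\asymp\psi$. The convexity of $v-c\varphi$ gives $u\gtrsim\rho^2$.

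**Step 3: Regularity.** Let $z(t)\le x<b(t)$; the other side is symmetric. The intervals $(y_-,y_+)$ shrink with time. So $y_+(t)-Y_\tau$ is nonnegative, has mean $O(\psi\rho)$, and exceeds $y_+(t)$ when $d=0$. Also $0\le u=EY_\tau^--cE(\tau-t)$. Therefore
$$P(d=0)\lesssim\rho/\psi,\qquad E(\tau-t)\lesssim\rho\psi,\qquad E[\theta^2;d=0]\lesssim\rho .$$

Suppose $(t+s,x+h)$ is a stopping point with $m\ge0$, and $|s|+|h|\lesssim1$. Use there the rule that is optimal at $(t,x)$. Its advantage over stopping is at most zero. Since $|e^{\theta h-\theta^2s/2}-1|\lesssim|\theta|(|s|+|h|)$, formula (4.1) and the last display give
$$u(t,x)\lesssim(|s|+|h|)\,\rho(t,x).$$
The choice $s=0$, $h=b-x$ yields $u\lesssim\rho^2$. If $b(t+s)<b(t)$ for a small $s$ of either sign, the choice $h=0$, $x=b(t+s)$ yields $b(t)-b(t+s)\lesssim|s|$. So $b$ is Lipschitz.

The same rule, used at $(t+s,x)$, gives a smooth lower bound for $V$ that is exact at $s=0$. Differentiating it gives $|V_t|\lesssim E\theta^2+E(\tau-t)\lesssim\psi$ in $D$. Since $|m|\lesssim\psi^2$ there, $V_{xx}=2c+O(\psi)$ in $D$.

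The bound $u\lesssim\rho^2$ now shows that $V_x$ is continuous across $a$ and $b$. This proves (ii) and (iii). Finally, $\int_a^bV_{xx}dx=\Psi(t,b)=\psi+O(\psi^2)$, which gives the formula for $b-a$. ∎

### 5.2. Proof of Lemma 2.2

In each period of length $\psi^2$ the path exits with probability bounded below. This gives (i).

Let $w=b-a$. The coordinate $\xi=(x-a)/w$ and the clock $\int w^{-2}dt$ turn $X$ into a diffusion on $(0,1)$ with unit variance and bounded measurable drift. We use the following case of the estimates of Cho, Kim and Park (2012). Over times $v\lesssim1$, the killed density of such a diffusion is bounded above and below by constant multiples of
$$\min\Big\{1,\frac{\xi\wedge(1-\xi)}{\sqrt v}\Big\}\min\Big\{1,\frac{\xi'\wedge(1-\xi')}{\sqrt v}\Big\}\,v^{-1/2}e^{-C^{\mp1}(\xi-\xi')^2/v}.$$
This gives (ii). It also gives $q\asymp\rho(t,x)\rho(s,y)\psi^{-3}$ when $s-t\asymp\psi^2$.

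The first part of (iii) follows by conditioning at a time about $\psi(s)^2$ before $s$. If $s$ is too close to 1 for this, integrate the lower bound against the density of $X_1$, which is $\asymp1$ on $[a(1),b(1)]$.

For the second part, split off a first and a last period. The Chapman–Kolmogorov equation shows that $q$ is comparable to $\rho(t,x)\rho(s,y)$ times a function of $(t,s)$. Integrating against $q(t,x)\,dx\,dy$ identifies that function.

For (iv), let $\Phi(t)=E[\sin\{\pi(X_t-a)/w\};\tau_H>t]$. By (iii), $\Phi\asymp S$. Itô's formula gives $\Phi'=-\pi^2\Phi/(2w^2)+O(S/w)$. Now use Lemma 2.1(i). ∎

### 5.3. Proof of Lemma 3.1

Write $\psi=\psi_H$ and $\Delta=m_G-m_H$. All probabilities are under $G$.

**Step 1: Epochs.** Let $t_0=1$, $\psi_j=\psi(t_j)$ and $t_{j+1}=t_j+\psi_j^2$. Call $[t_j,t_{j+1})$ epoch $j$. For $F\in\{G,H\}$, put $S_j^F=P(\tau_F>t_j)$. Define
$$\Delta_j^2=\psi_j^{-4}\int_{t_j}^{t_{j+2}}\!\!\int\Delta^2\rho_H\,dx\,dt,\qquad g_j=(\psi_j^{-2}+\sqrt\ell)\,\Delta_j .$$
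For a small constant $\eta$, let
$$J=\ell\wedge\min\{j:g_0+\dots+g_j>\eta\},\qquad t^*=t_{J+2}.$$
Then $\int_1^{t^*}\psi^{-2}\lesssim\ell$. Since $(\psi^{-2})'\lesssim\psi^{-2}$, (3.2) follows.

Let $\mathcal K$ be the right side of (3.3). Lemma 2.2(iii) and (iv) give $\sum_{j\le J}S_j^H\psi_j^2g_j^2\lesssim\mathcal K$. If $J=\ell$, then $S_J^H\lesssim e^{-\ell/C}$. Otherwise $\sum_{j\le J}g_j>\eta$, and the Cauchy–Schwarz inequality, with the geometric decay of $S_j^H$, gives $S_J^H\psi_J^2\lesssim\sum_{j\le J}S_j^H\psi_j^2g_j^2$. So, on redefining $g_J=1$,
$$\sum_{j\le J}S_j^H\psi_j^2g_j^2\lesssim\mathcal K.\tag{5.1}$$
This bounds the second term on the left of (3.3).

If $J\le J_0$, a constant chosen in Step 4, then $r(G,\delta_H)\lesssim1\lesssim S_J^H\psi_J^2$, and $\psi\asymp\psi_G\asymp1$ on $[1,t^*]$. The lemma then holds. So assume $J>J_0\ge2$.

**Step 2: An approximate value function.** Call $\{|x-z_H|\le\eta_1\psi\}$ the core, where the constant $\eta_1$ is so small that $\rho_H\ge\eta_1\psi$ there. We have $\mathcal L_G\Delta=-\Psi_H\Delta$. This is a backward heat equation with bounded lower-order coefficients. Interior estimates (Lieberman, 1996) bound a solution and its gradient at a point by the $L^2$ norm on a cylinder extending forward in time. At scale $\psi_j$ they give
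$$|\Delta|+\psi_j|\partial_x\Delta|\lesssim\Delta_j\quad\text{on the core in epoch }j.\tag{5.2}$$

For $j<J$ we have $\Delta_j\le\eta\psi_j^2$. At the edges of the core, $|m_H|\asymp\psi^2$. So for small $\eta$ and $t\le t_J$, the point $z_G(t)$ lies in the core and $\psi_G\asymp\psi$. The last relation extends to $t^*$, because $t^*-t_J\lesssim1$. By monotonicity, $m_G$ and $m_H$ have the same sign outside the core for $t\le t_J$.

Let $\chi$ be a fixed smooth function of $(x-z_H)/\psi$, equal to 0 below the core and to 1 above it. Put $Z=V_H+\chi\Delta$. For $t\le t_J$, the difference $Z-m_G^+$ equals $u_H$ outside the core and $u_H+O(\eta\psi^2)$ in it. Hence
$$Z-m_G^+\asymp\rho_H^2 .\tag{5.3}$$
Moreover $\mathcal L_GZ=c1_{D_H}+f$, where
$$f=\Delta(\partial_xV_H-\chi\Psi_H)+\Delta\mathcal L_G\chi+\partial_x\chi\,\partial_x\Delta .$$
By Lemma 2.1(ii) and (5.2), in epoch $j$,
$$|f|\lesssim|\Delta|\rho_H+\psi_j^{-2}\Delta_j1_{\rm core}.\tag{5.4}$$

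Let $W(t,x)$ be the payoff under $G$ of following $\delta_H$ from $(t,x)$. For $t\le t_J$,
$$|V_G-Z|+|W-Z|\lesssim\psi(t)^2.\tag{5.5}$$
Indeed $u_G\lesssim\psi^2$, and $W=Z$ off $D_H$. In $D_H$, each of $|m_G|$, $V_G$ and $E(\tau_H-t)$ is $O(\psi^2)$, and
$$E|m_G(\tau_H,X_{\tau_H})|\le2V_G+2cE(\tau_H-t)+|m_G| .$$

Lemma 2.1(iii) allows Itô's formula for $Z$ (Krylov, 1980, Section 2.10). Together with (5.3) and (5.5), it gives, for $p=(t,x)$,
$$V_G(p)-Z(p)\le U_G(p),\qquad Z(p)-W(p)\le U_H(p),\tag{5.6}$$
where
$$U_F(p)=E^p\Big[\int_t^{\tau_F\wedge t_J}|f|\,ds+C\psi_J^21\{\tau_F>t_J\}\Big].$$

**Step 3: A bound for $U_F$.** Put
$$e_j^F=\sum_{i=j}^J\frac{S_i^F\psi_i^2}{S_j^F\psi_j^2}\,g_i .$$
Let $p\in D_F$ lie in epoch $j\le J-2$, and suppose $\rho_H(p)\le\rho:=\rho_F(p)$. We claim that
$$U_F(p)\lesssim(\rho+\psi_je^{-\ell})\,\psi_je_j^F.\tag{5.7}$$

By (5.4), the integral of $|f|$ over epoch $i<J$ is $O(\psi_i^3g_i)$. Lemma 2.2(iii), applied to $D_F$, therefore handles the epochs $i\ge j+2$ and the terminal term.

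For times before $t_{j+2}$, use Lemma 2.2(ii). The expected time spent is $O(\rho\psi_j)$, which handles the core term of (5.4). For the other term, note that $\rho_H(t+v,y)\le\rho+|y-x|+Cv$. Hence
$$\iint q^2\rho_H\lesssim\int_0^{2\psi_j^2}\min(1,\rho^2/v)(1+\rho/\sqrt v)\,dv\lesssim\rho^2\ln(C\psi_j/\rho)\lesssim\ell(\rho+\psi_je^{-\ell})^2 .$$
By Cauchy–Schwarz, $\iint q|\Delta|\rho_H\lesssim\psi_j^2\Delta_j\sqrt\ell\,(\rho+\psi_je^{-\ell})$. This proves (5.7).

If $p\in D_G\setminus D_H$, then $W=Z=m_G^+$, so $\rho_G^2\asymp u_G\le U_G$. Therefore
$$\rho_G(p)\lesssim\psi_j(e_j^G+e^{-\ell}),\qquad(V_G-W)(p)\lesssim\psi_j^2(e_j^G+e^{-\ell})^2.\tag{5.8}$$
If $p\in D_H\setminus D_G$, then (5.3) and (5.6) give $V_G-W\le U_H-\rho_H^2/C$. Maximizing over $\rho_H$,
$$(V_G-W)(p)\lesssim\psi_j^2(e_j^H+e^{-\ell})^2.\tag{5.9}$$

**Step 4: Comparison of survival probabilities.** Let $i\le J-J_0$. Split the event $\{\tau_H\le t_i,\ \tau_G>t_{i+1}\}$ according to the epoch $j$ of $\tau_H$. The probability that $\tau_H$ is in epoch $j$ and precedes $\tau_G$ is at most $S_j^G$. By (5.8) and Lemma 2.2(iii),
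$$S^G_{i+1}\le S_i^H+CS_{i+1}^G\sum_{j\le i}(e_j^G+e^{-\ell}).$$
By Lemma 2.2(i), the sum is at most $C\eta+Ce^{-J_0/C}+\ell e^{-\ell}$. Choose $\eta$ small and $J_0$, $\ell$ large. Then $S_{i+1}^G\le2S_i^H$. Consecutive survival probabilities are comparable by Lemma 2.2(iv), so $S_i^G\lesssim S_i^H$ for all $i\le J$.

**Step 5: Conclusion.** We have $r(G,\delta_H)=E(V_G-W)(1,X_1)$, and $V_G-W$ is a martingale until $\tau_G\wedge\tau_H$. Stop it at $\tau_G\wedge\tau_H\wedge t_{J-1}$. By (5.5), (5.8) and (5.9),
$$r(G,\delta_H)\lesssim\sum_{F\in\{G,H\}}\sum_{j\le J}S_j^F\psi_j^2(e_j^F)^2+S_J^H\psi_J^2+e^{-2\ell}.$$
The weights $w_j=S_j^F\psi_j^2$ satisfy $w_i/w_j\lesssim e^{-(i-j)/C}$ for $i\ge j$. Young's convolution inequality gives $\sum w_j(e_j^F)^2\lesssim\sum w_jg_j^2$. Step 4 and (5.1) complete the proof. ∎

### 5.4. Proof of Lemma 3.2

Let $\mathbf P_G$ be the law of the $n$ stopped paths. The model is linear in the prior. So, under $\int\mathbf P_{G'}d\Pi(G')$, the conditional law of experiment $i$ is its law under $\hat G_i$. The chain rule and convexity give, for any measurable set $\mathcal B$ of priors,
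$$\sum_iEK(G,\hat G_i)\le-\ln\Pi(\mathcal B)+\sup_{G'\in\mathcal B}\mathrm{KL}(\mathbf P_G\|\mathbf P_{G'}).$$
Let $f,f'$ be the densities of $X_{T_n}$ under $G,G'$. By Girsanov's theorem and sufficiency, the last divergence is at most
$$n\,\mathrm{KL}(f\|f')+2M^2\sum_iE(\tau_i-T_n)^+ .$$

Since $|\ln(f/f')|\lesssim|x|+T_n$, Cauchy–Schwarz gives $\mathrm{KL}(f\|f')\lesssim T_n\|f-f'\|_1^{1/2}$. If $\mu_j$ is the $j$th moment of $G-G'$, the Hermite expansion gives $\|f-f'\|_1^2\le\sum_jT_n^j\mu_j^2/j!$. Let $N=\lceil C_2N_n\rceil$ and
$$\mathcal B=\{G':|\mu_j|\le M^jn^{-C_2}\text{ for all }j\le N\}.$$
For large $C_2$, and for either choice of $(T_n,N_n)$, we get $\mathrm{KL}(f\|f')\le1/n$ on $\mathcal B$.

By Carathéodory's theorem, some prior with at most $N+1$ atoms has the same first $N$ moments as $G$. In the stick-breaking representation of $\Pi$ (Sethuraman, 1994), the fractions and locations are independent and uniform. Require the initial ones to lie within $n^{-C_2-1}$ of those of this discrete prior. For large $n$ this forces $G'\in\mathcal B$. Hence $-\ln\Pi(\mathcal B)\lesssim N\ln n$. ∎

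### 5.5. Proof of Theorem 3.1

The law of $X_1$ determines the prior and depends on it continuously. By weak compactness and Pinsker's inequality,
$$K(G,H)\gtrsim1\gtrsim r(G,\delta_H)\qquad\text{for }G\in\mathcal G,\ H\in\mathcal P\setminus\mathcal G'.\tag{5.10}$$
For $H\in\mathcal G'$, apply Lemma 3.1 with $\ell\asymp\ln n$ so large that $e^{-\ell/C}\le n^{-2}$. In both cases,
$$r(G,\delta_H)\lesssim(\ln n)^2K(G,H)+n^{-2}.$$
By Lemma 2.2(i), $E(\tau_i-C_1\ln n)^+\le1/n$ for large $C_1$. The first case of Lemma 3.2 completes the proof. ∎

### 5.6. Proof of Lemma 4.1

Let $\alpha=0$ if $\gamma=1$, and $\alpha=2\gamma-3$ otherwise. At $x=h\sqrt t$ with $h>0$, the positive $\theta$ contribute at least $C^{-1}e^{h/C}t^{-(\alpha+2)/2}$ to $\partial_xL_G$. The negative $\theta$ contribute at most $Ct^{-(\alpha+2)/2}$ in absolute value. Together with the symmetric statement, this gives $|z_G(t)|\lesssim\sqrt t$.

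For such $x$ and $i=0,2$,
$$\int_{\theta\ne0}|\theta|^ie^{\theta x-\theta^2t/2}dG\asymp t^{-(i+\alpha+1)/2}.$$
So $L_G\asymp t^{-1/2}$ if $\gamma=1$, and $L_G\asymp1$ otherwise. Dividing the integral with $i=2$ by $L_G$ gives the result. ∎

### 5.7. Proof of Lemma 4.2

Assume $Q\neq0$, and let $P(t)=\max\{|Q(t,0)|,|Q_x(t,0)|\}$. Expand $Q$ in powers of $x$, using $\partial_x^{2j}Q=(-2\partial_t)^jQ$. Cauchy's estimate gives, for complex $x$ and any $R>0$,
$$|Q(t,x)|\le(1+|x|)e^{|x|^2/R}\max_{t'\in\mathbb C,\ |t'-t|\le R}P(t').\tag{5.11}$$
We also use Bernstein's inequality: a polynomial of degree at most $N$ that is bounded by 1 on $[t_1-h,t_1+h]$ is bounded by $e^{N|t-t_1|/h}$ at every complex $t$.

Let $t_1$ maximize $P(t)\exp(-16N|t-3T/4|/T)$ over real $t$. Bernstein's inequality on $|t-3T/4|\le T/8$ shows that $t_1\in[T/2,T]$. Put $P_1=P(t_1)$. Then $P(t)\le P_1e^{16N|t-t_1|/T}$ for real $t$. Hence, for complex $t$ and any $h>0$,
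$$P(t)\le P_1\exp(16Nh/T+N|t-t_1|/h).\tag{5.12}$$

Take $h=\sqrt T$ and $R=1$. Then $|Q(t_1,x)|\le P_1e^\nu$ for $|x|\le10C_1T$, with an integer $\nu\asymp T^2+N/\sqrt T$. Since $\gamma\ge1$, we have $\nu\ln N=o(N)$.

Divide $I_{t_1}$ into $2\nu$ equal parts. In every second part, choose a point where $|Q(t_1,\cdot)|\le2\nu N\varepsilon$. Interpolate $Q(t_1,\cdot)$ at these $\nu$ points. On the unit disc the interpolating polynomial is at most $\varepsilon N^{C\nu}$. By Hermite's contour formula, the remainder there is at most $2P_1e^\nu(2/9)^\nu\le P_1/2$. Cauchy's estimate gives $P_1\le\varepsilon N^{C\nu}+P_1/2$, so $P_1\le\varepsilon e^N$.

Finally, take $h=T$ in (5.12) and $R=t$ in (5.11). This bounds $Q$, and Cauchy's estimate in $x$ bounds $Q_x$. ∎

### 5.8. Proof of Theorem 4.1

Write $e^{\theta x-\theta^2t/2}=\sum_j\theta^jh_j(t,x)$. The polynomials $h_j$ solve the backward heat equation, and for every $R>0$,
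$$|h_j|+|\partial_xh_j|\le(1+R)R^{-j}e^{R|x|+R^2t/2}.\tag{5.13}$$
Let $G\in\mathcal G_\gamma$ and $H\in\mathcal G'$. Put $K=K(G,H)$, and take $\ell$ as in Section 5.5. By Lemmas 3.1 and 4.1, $\psi_H\asymp t^{-\gamma}$ on $[1,t^*]$ and $t^*\lesssim(\ln n)^{1/3}$.

**Step 1: Regret against information.** Let $N=\lceil C_2\ln n/\ln\ln n\rceil$ and $T=N^{1/(2\gamma+1)}$. Let $Q$ be the expansion of $L_G-L_H$ up to $h_N$. Apply (5.13) with $R=(\ln n)^{1/4}$. For large $C_2$, the truncation error and its $x$-derivative are at most $n^{-1}$ on $D_H\cap\{1\le t\le t^*\}$.

Since $\gamma\ge1$, we have $\ell\lesssim T^{4\gamma}$. So the times $t\le C_3T$ contribute $O(T^{4\gamma}K)$ to (3.3), for any constant $C_3\ge1$.

Suppose $t^*>C_3T$. For $t\in[T/2,T]$, Lemma 2.2 gives $q(t,x)\ge e^{-CN}$ on the middle third $I_t$ of the continuation interval. Pinsker's inequality gives
$$\int q(t,x)\,|1-L_H/L_G|\,dx\le\sqrt{2K}.$$
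Also $|\ln L_G|\lesssim t$ on $D_H$. So Lemma 4.2 applies with $\varepsilon=e^{CN}(\sqrt K+n^{-1})$. From the identity
$$m_G-m_H=\{\partial_x(L_G-L_H)-m_H(L_G-L_H)\}/L_G\tag{5.14}$$
we obtain $(m_G-m_H)^2\le e^{CNt/T}(K+n^{-2})$ on $D_H$ for $T\le t\le t^*$.

On the same range, $S(t)\lesssim\exp\{-N(t/T)^{2\gamma+1}/C\}$. For large $C_3$, the times $t>C_3T$ therefore contribute $O(K+n^{-2})$. Thus
$$r(G,\delta_H)\lesssim T^{4\gamma}K+n^{-2}.\tag{5.15}$$
By (5.10), this holds for all $H\in\mathcal P$.

**Step 2: Total information.** Let $T_n=\sqrt{\ln n}$. By (3.2) and (3.3), $S(t^*)\lesssim\ell^3(K+n^{-2})$. Lemma 2.2(i) then gives, uniformly in $G$ and $H$,
$$E_G(\tau_H-T_n)^+\lesssim e^{-(T_n-t^*)/C}S(t^*)=o(1)(K+n^{-2}).$$
For $H\notin\mathcal G'$, the same final bound follows from (5.10) and Lemma 2.2(i).

Since $K\lesssim1$, the sum $\sum_iEK(G,\hat G_i)$ is finite. The $o(1)$ term can thus be absorbed in the second case of Lemma 3.2, which gives $\sum_iEK(G,\hat G_i)\lesssim N\ln n$. By (5.15), $\mathcal R_n(G)\lesssim T^{4\gamma}N\ln n\asymp\alpha_n(\gamma)$. ∎

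### 5.9. Proof of Lemma 4.3

By symmetry, $z_0=0$ and $a_0=-b_0$. For $H\in\mathcal N_n$ we have $dH/dG_0=1+O(n^{-0.4})$, so $|m_H-m_0|+|u_H-u_0|\lesssim n^{-0.4}$. By Lemma 2.1, uniformly for $1\le t\le\ln n$,
$$|a_H-a_0|+|b_H-b_0|\lesssim n^{-0.2},\qquad\psi_H/\psi_0\to1 .\tag{5.16}$$
Note also that $kT=N$, $k\ge N^{2/3}$ and $S_0(2T)\ge e^{-CN}$.

**Step 1: An ideal perturbation.** Put $\Lambda=\Lambda_0(s)\asymp k$, $v=\Lambda(t-s)$ and $L_*=L_0(s,0)$. Then $T^{-1/2}\lesssim L_*\le1$. Let $\lambda$ be an even probability density of Gevrey class $5/4$, supported on $[-\xi_0,\xi_0]$. The constant $\xi_0\le1/4$ is fixed in Step 4. With $\omega=\sqrt{\Lambda(1+i\xi)}$, define the real function
$$\phi(t,x)=L_*\int e^{\omega^2(t-s)/2}\,\frac{\sin\omega x}{\omega}\,\lambda(\xi)\,d\xi .$$
With a constant that does not depend on $\lambda$,
$$\sqrt k|\phi|+|\phi_x|\lesssim L_*\exp(v/2+2\sqrt\Lambda|x|).\tag{5.17}$$
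With a constant depending on $\lambda$, the right side may be multiplied by $e^{-|v|^{3/4}}$. Indeed, after $e^{v/2}$ is removed, the integral is a Fourier transform at $v/2$. The function transformed is $\lambda$ times a factor that is analytic in $|\xi|<1/2$ and obeys the same bound there. It is therefore of Gevrey class $5/4$, and its transform decays like $\exp(-|v|^{4/5}/C)$.

**Step 2: Realization by a density.** The function $\phi$ is a mixture of $e^{\theta x-\theta^2t/2}$ over $\theta=\pm i\omega$. Hence $\phi=\sum_j\mu_jh_j$, with real $\mu_j$, $\mu_0=0$ and $|\mu_j|\le(C\sqrt k)^j$.

Let $N_1=C_3N$ with an integer $C_3$. Let $f$ be the polynomial of degree at most $N_1$ on $[M/2,M]$ whose moments of orders $0,\dots,N_1$ are these $\mu_j$. The orthonormal Legendre polynomial of degree $j$ on this interval has coefficients bounded by $C^{j+1}$. Expanding $f$ in these polynomials gives $|f|\le(C\sqrt k)^{N_1}$. So the $j$th moment of $f$ is at most $(C\sqrt k)^j$ in absolute value for every $j$.

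Apply (5.13) with $R$ a large multiple of $\sqrt k$:
$$|L_f-\phi|+|\partial_x(L_f-\phi)|\le\exp\{-N_1+C\sqrt k|x|+Ck(1+t)\}.\tag{5.18}$$
Here $C$ does not depend on $C_3$. In particular, $|L_f|+|\partial_xL_f|\le e^{Ckt}$ on $D_H\cap\{t\ge1\}$ for every $H\in\mathcal N_n$.

For $t\ge4T$, Lemmas 2.2(i) and 4.1 show that survival from time $s$ to time $t$ has probability $O(\exp\{-N(t/T)^{2\gamma+1}/C\})$. Choose $C_2$ large, and then $C_3$ large. The times $t>C_2T$, and the error (5.18) at earlier times, then contribute at most $e^{-N}S_0(s)$ to (4.2). By Lemma 2.2(ii) and (iii), they contribute at most $e^{-N}y\sqrt k$ to (5.19) below.

Finally, choose $\epsilon$ so small that $(C\sqrt k)^{N_1}\le n^{0.01}$. It remains to treat $\phi$ on $t\le C_2T$.

**Step 3: Proof of (4.2).** Let $1\le t\le C_2T$. Then $|v|\lesssim N$, so $\sqrt k|t-s|\lesssim|v|^{2/3}$. Since $\Lambda_0$ is nondecreasing, Lemma 2.2(iv) gives
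$$S_0(t)\lesssim S_0(s)\exp(-v+C|v|^{2/3}).$$
On $D_0$, the Lipschitz property of $b_0$ gives $\sqrt\Lambda|x|\lesssim1+|v|^{2/3}$. Also $L_*/L_0\lesssim e^{C|t-s|}$ there. By Step 1, these times contribute at most a constant times
$$S_0(s)\int\exp(C|v|^{2/3}-2|v|^{3/4})\,\frac{dv}\Lambda\lesssim\frac{S_0(s)}k .$$

By (5.17) and Gaussian integration, the times $t\le1$ contribute at most $e^{-\Lambda s+Ck}$. Since $\Lambda_0$ is nondecreasing and $\Lambda_0(t)\asymp t^{2\gamma}$, Lemma 2.2(iv) gives $S_0(s)\ge e^{-\Lambda s+N/C}$. As $k=o(N)$, this contribution is negligible.

**Step 4: Proof of (4.3).** Let $\mathbb W^p$ denote probability and expectation for a driftless path from $p$. A change of measure in (4.1) gives
$$-A_p^H(f)=\mathbb W^p\Big[\partial_xL_f(\tau_H,X_{\tau_H})1\{d_H=0\}+c\int_t^{\tau_H}L_f\,dt'\Big].\tag{5.19}$$

By Lemma 2.2(ii) and (iii), the path exits through $a_H$ before time $s+3/k$ with probability $\asymp y\sqrt k$. By Lemma 2.2(iii), (iv) and (5.16),
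$$\mathbb W^p(\tau_H>s+v/\Lambda)\lesssim y\sqrt k\,e^{-3v/4}\qquad\text{for }v\ge2\Lambda/k .$$
On $D_H$, between the times $s$ and $C_2T$, we have $\sqrt\Lambda|x|\lesssim1$. By (5.17), the integral term in (5.19) is thus $O(L_*y/k)$. The exits with $v>v_0$ contribute $O(L_*y\sqrt k\,e^{-v_0/4})$. Neither constant depends on $\lambda$.

For $0\le v\le v_0$, Lemma 2.1(i) and (5.16) give $\sqrt\Lambda\,a_H\to-\pi/\sqrt8$. Since $\cos(\pi/\sqrt8)>0.44$, we have $\phi_x\ge0.4L_*$ at these exits, provided $\xi_0$ is small in terms of $v_0$. Choose $v_0$ large and then $\xi_0$ small. Since $L_0(p)\asymp L_*$, (4.3) follows. ∎

### 5.10. Proof of Lemma 4.4

We may assume $E_0\tau<\infty$. Let $t_{\rm in}$ and $t_{\rm out}$ be the expected times spent inside and outside $D_0$ between $\tau_0$ and $\tau\vee\tau_0$. Itô's formula for $V_0$ gives $c\,t_{\rm out}\le r(G_0,\delta)$.

The process $Y_t=b_0(t)-|X_t|$ has unit variance, a drift bounded by some $C_1$, and a nonincreasing local time term. Also $Y\le b^*:=\sup b_0\lesssim1$. Define a continuously differentiable $\varphi$ as follows: it vanishes on $(-\infty,-\eta]$, it is quadratic on $[-\eta,0]$, and $\varphi'(y)=(e^{2C_1(b^*-y)}-1)/C_1$ on $[0,b^*]$.

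Then $\frac12\varphi''+C_1\varphi'$ equals $-1$ for $y>0$ and is $O(1/\eta)$ for $y<0$. Moreover $\varphi(Y_{\tau_0})\lesssim\eta$. Hence
$$0\le E_0\varphi(Y_{\tau\vee\tau_0})\le C\eta-t_{\rm in}+Ct_{\rm out}/\eta .$$
The lemma follows. ∎

### 5.11. Proof of Theorem 4.2

We may assume that $\mathcal R_n(G)\le\sqrt n$ on $\mathcal N_n$, since otherwise the lower bound holds. Let $s_i=T+i/k$ and $f_i=f_{s_i}$ for $0\le i<N$. Take independent $\beta_i$, uniform on $[-n^{-0.42},n^{-0.42}]$, and put
$$G_\beta=G_0+\sum_i\beta_if_i(\theta)\,d\theta\in\mathcal N_n .$$
Fix a stage $j\in[n^{0.9},n]$, and let $\mathcal F$ be the data before it. We show that the average regret at this stage is $\gtrsim Nk^2/j$.

For small constants $\epsilon_1,\epsilon_2$, put
$$\varepsilon_i=\epsilon_1\sqrt{k/(jS_0(s_i))}\le n^{-0.44},\qquad y_i=\epsilon_2\varepsilon_i\sqrt k .$$
Let $\beta^{i\pm}$ be $\beta$ with $\pm\varepsilon_i$ added to its $i$th coordinate.

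**Step 1: The shifts cannot be detected.** On $\mathcal N_n$, expectations of nonnegative variables in one experiment agree within a factor $1+O(n^{-0.4})$. Hence $r(G_0,\delta)\le2r(G_\beta,\delta)+Cn^{-0.4}$. Apply Lemma 4.4 with $\eta=n^{-0.2}$. The expected total time sampled beyond $\tau_0$ in all $n$ experiments is then $O(n^{0.8})$.

By (5.14), the posterior means under $G_\beta$ and $G_{\beta^{i+}}$ differ by at most
$$C\varepsilon_i(|L_{f_i}|+|\partial_xL_{f_i}|)/L_0 .$$
This is $O(\varepsilon_in^{0.01})$ everywhere. Use (4.2) before $\tau_0$ and the uniform bound after it. The divergence between the two laws of $\mathcal F$ is at most
$$C\varepsilon_i^2\{jS_0(s_i)/k+n^{0.82}\}\le C\epsilon_1^2+o(1).$$
The shift changes the law of $\beta$ by $o(1)$ in total variation. So, for small $\epsilon_1$, the laws of $(\beta,\mathcal F)$ and $(\beta^{i-},\mathcal F)$ are within total variation distance $1/2$.

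**Step 2: An improvement available to the oracle.** Let $H=E[G_\beta\mid\mathcal F]\in\mathcal N_n$. The risk is linear in the prior, so
$$E\,r(G_\beta,\delta_j)\ge E\,r(G_\beta,\delta_H).$$

For a new path, let $\zeta$ be the first $t\in[T,2T)$ with $X_t\ge b_H(t)-y_i$, where $i$ is determined by $s_i\le t<s_i+1/k$. Put $p=(\zeta,X_\zeta)$, and define the disjoint events
$$\Omega_i=\{s_i\le\zeta<s_i+1/k,\ \ \zeta<\tau_H,\ \ X_\zeta=b_H(\zeta)-y_i\}.$$

We claim that $P_0(\Omega_i)\gtrsim S_0(s_i)$ for every $H\in\mathcal N_n$. By Lemma 2.2(iii), with probability $\gtrsim S_0(s_i)=n^{-o(1)}$ the path survives in $D_0$ and is in the middle third at time $s_i$. By Lemma 2.2(ii), the probability that it does so after coming within $n^{-0.1}$ of the boundary is $O(n^{-0.1}\sqrt k)$. On the remaining paths, $\zeta\wedge\tau_H>s_i$ by (5.16). From there the path exits through $b_H$ within time $1/k$ with probability bounded below. This proves the claim.

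An oracle who knows $\beta$ can follow $\delta_H$, except that on $\Omega_i$ it stops at $p$ with $d=1$ if $A_p^H(G_\beta)<0$. After a change of measure to $P_0$, this gives
$$r(G_\beta,\delta_H)\ge\sum_iE_0\big[1_{\Omega_i}\,A_p^H(G_\beta)^-/L_0(p)\big].\tag{5.20}$$
Here $E_0$ acts only on the new path.

**Step 3: Size of the improvement.** Define
$$Y_i(\beta,\mathcal F)=E_0\big[\,|A_p^H(G_\beta-H)|/L_0(p)\ \big|\ \Omega_i\big].$$
By linearity and (4.3), for all $\beta$ and $\mathcal F$,
$$Y_i(\beta,\mathcal F)+Y_i(\beta^{i+},\mathcal F)\gtrsim\varepsilon_iy_i\sqrt k .$$
Step 1 and the two-point inequality therefore give $EY_i\gtrsim\varepsilon_iy_i\sqrt k$.

Given $\mathcal F$, the variable $A_p^H(G_\beta-H)$ has mean zero for each $p$. So the mean of its negative part is half the mean of its absolute value. On $\Omega_i$, Lemma 2.1(ii) gives $A_p^H(H)=L_H(p)u_H(p)\lesssim L_0(p)y_i^2$. Hence the $i$th term of (5.20) has conditional mean at least
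$$P_0(\Omega_i)\big(\tfrac12E[Y_i\mid\mathcal F]-Cy_i^2\big)^+ .$$
For small $\epsilon_2$, it follows that
$$E\,r(G_\beta,\delta_j)\gtrsim\sum_{i<N}S_0(s_i)\,\varepsilon_i^2k\asymp Nk^2/j .$$
Summing over $n^{0.9}\le j\le n$ gives
$$\sup_{G\in\mathcal N_n}\mathcal R_n(G)\gtrsim Nk^2\ln n\asymp\alpha_n(\gamma).$$
Together with Theorem 4.1, this proves the statement for $\mathcal G_\gamma$.

Finally, $\int\theta^\pm d\Gamma_\gamma\to M/4>\kappa$ as $\gamma\to\infty$. So for each large fixed $\gamma$, $\mathcal N_n\subset\mathcal G$ when $n$ is large. Since $\alpha_n(\gamma)=(\ln n)^{4-2/(2\gamma+1)+o(1)}$ and $\gamma$ is arbitrary, Theorem 3.1 gives the statement for $\mathcal G$. ∎
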